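# The Cost of Unknown, Person-Specific Test Sensitivity in Estimating Infectious Disease Prevalence under Repeated Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prevalence estimator of Lee, Yang, Rempala and Schnell for testing and isolation programs requires a test sensitivity that is known and equal for everyone. This paper determines how far that requirement can be relaxed. Each infection has its own unknown sensitivity, constant over its course and above a known bound. Specificity is known, nobody recovers undetected, and removal is permanent. For independent individuals whose schedules are independent of infection, prevalence is identified retrospectively under simple random, max-gap and min-max testing, but not under once-per-week testing. We then consider programs that include random tests, given with known probability, whose negative results do not alter behavior. Transmission, symptomatic testing and contact tracing are otherwise arbitrary. In a population of size $M$, the minimax mean squared error for the number infectious has order $M\log^2M$ without false positives. With false positives it has order $M^{2-\gamma}$, where $\gamma<1$ is a harmonic measure. If only $d$ later tests per person are used, the best limiting relative error is exactly the reciprocal of a Chebyshev polynomial of degree $d+1$.

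## 1. Introduction

Many universities and employers responded to COVID-19 by testing their members repeatedly and isolating those who tested positive. The records of such programs are a natural source of prevalence estimates, but the people tested on a given day need not be representative. Schnell, Wascher and Rempala (2024) corrected for this with a Horvitz–Thompson (HT) estimator. Lee, Yang, Rempala and Schnell (2026), referred to below as LYRS, gave that estimator a counterfactual justification and extended it to symptomatic testing and contact tracing. Lee, Rempala and Schnell (2026) reduced its variability by Kalman filtering.

All three papers handle test error with a correction of the type of Rogan and Gladen (1978), using one externally supplied sensitivity. LYRS single out sensitivity as the accuracy parameter whose misspecification matters more in practice. There may also be no single correct value, since isolation removes easily detected infections first. Estimating sensitivity internally looks difficult: there is no gold standard, records stop at the first positive result, and a negative test followed by a positive one may indicate either a missed infection or a new one.

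Our starting point is a counting argument. Suppose there are no false positives, and give someone one additional test today. If she is infectious, the number of tests needed to detect her is unchanged, so her total number of tests is unchanged. If she is well, her total rises by one. Thus *the effect of one test on the expected total number of tests is the probability of being well*, whatever the sensitivities are. Under the assumptions of Sections 2–4, this leads to three results.

1. Three of the four regimens studied by LYRS identify prevalence with unknown, person-specific sensitivities. The once-per-week regimen used at The Ohio State University does not, however long the follow-up.
2. When the program includes random tests, an estimator with no symptom or tracing strata attains the minimax rate. Relative to a known sensitivity, the loss is logarithmic without false positives and polynomial with them.
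3. The unavoidable bias decays geometrically with the number of later tests, and we compute it exactly. With random tests, no false positives and sensitivities anywhere between 50% and 100%, it is 33% in real time, 5.9% after one later test and 1.0% after two.

Sensitivity has been estimated from screening records under parametric disease models (Day and Walter, 1984; Klausch, Lissenberg-Witte and Coupé, 2024). The counting argument resembles the estimation of lead time by comparing screened and unscreened groups (Hutchison and Shapiro, 1968), with time measured in tests. Heterogeneous detection is a familiar obstacle in closed-population capture–recapture (Link, 2003; Holzmann, Munk and Zucchini, 2006). Here infections keep arriving, at unknown times and with unknown detectability. The use of Chebyshev polynomials to count unseen units is due to Wu and Yang (2019), and Polyanskiy and Wu (2019) relate such problems to extremal problems for analytic functions. Exponents given by harmonic measure are classical in analytic continuation (see Trefethen, 2020). To our knowledge, the identification results and the rates below are new.

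Section 2 sets out the model. Section 3 treats identification under scheduled testing. Section 4 gives the estimator and the lower bounds, and Section 5 discusses limitations. Full proofs are in the Appendix.

## 2. Formulation

A population of $M$ individuals is followed on days $1,2,\ldots$. As in LYRS, $W_i(t)$, $I_i(t)$ and $R_i(t)$ indicate that individual $i$ is Well, Infectious or Removed when testing begins on day $t$. Let $X_i\in\{1,2,\ldots,\infty\}$ be the first infectious day. A positive result ends testing and leads to removal from the next day.

The target is $I_+(t)=\sum_iI_i(t)$. Dividing it by the observed number of nonremoved individuals gives the prevalence. The data are the dates, types and results of all tests, including tests after day $t$.

### 2.1. Assumptions

The following two assumptions hold throughout.

**Assumption 1** (No undetected recoveries and no clearance). The only exit from the Infectious state is a positive test, and removal is permanent.

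**Assumption 2** (Person-specific sensitivity). Given the past, test results are independent. A Well individual tests negative with probability $\nu$. An Infectious individual $i$ tests negative with an unobserved probability $q_i\in[0,\theta]$, fixed at infection. The constants $0<\theta<\nu\le1$ are known.

Assumption 9 of LYRS is the case in which every $q_i$ equals a known value $1-\eta$. If that fails, then under simple random testing with $\nu=1$ and the true weights, their Theorem 4 yields an estimate of $I_+(t)$ with conditional mean $\sum_iI_i(t)(1-q_i)/\eta$. The resulting relative bias does not shrink as $M$ grows.

## 3. Scheduled Testing with Unknown Sensitivity

Let $Z_i$ be the set of days on which individual $i$ would be tested if every result were negative.

**Assumption 3** (Independent individuals and schedules). The triples $(X_i,q_i,Z_i)$ are independent and identically distributed. The schedule $Z_i$ is infinite and independent of $(X_i,q_i)$, and there are no other tests.

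Both the law of the schedule and the joint law of $(X,q)$ are unknown.

### 3.1. The Effect of One Additional Test

For a finite set of days $z$, let $A_j(z)$ be the probability that the first $j$ results are negative under an intervention that sets the schedule to $z$. Define

$$\Phi(z)=\sum_{j=0}^{|z|-1}\nu^{-j}A_j(z).$$

When $\nu=1$, this is the expected number of tests actually taken.

**Theorem 1** (Effect of one additional test). *Under Assumptions 1–3, if $s\notin z$ and $z$ contains $d$ days later than $s$, then*

$$0\le\Phi(z\cup\{s\})-\Phi(z)-\mathbb P[X>s]\le(\theta/\nu)^d.$$

Call $z$ *feasible* if, with positive probability, the schedule begins with exactly the days in $z$.

**Corollary 1** (Identification). *Under Assumptions 1–3, suppose there is an integer $g\ge1$ such that every finite sequence that starts by day $g+1$ and has all gaps in $\{g,g+1\}$ is feasible. Then the law of the complete testing record determines $\mathbb P[I(t)=1]$ for every $t$.*

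The simple random, max-gap and min-max regimens in Section 5.2 of LYRS satisfy this condition with $g=7$.

### 3.2. Once-per-Period Testing

A once-per-period regimen divides the calendar into fixed intervals and places exactly one test in each.

**Theorem 2** (Nonidentification). *Under Assumptions 1–3, fix any once-per-period regimen and any day $t$. There are two laws of $(X,q)$ that give the same law for the complete testing record and satisfy*

$$\mathbb P_2[I(t)=1]\le(1-\theta/\nu)\,\mathbb P_1[I(t)=1],\qquad \mathbb P_1[I(t)=1]>0.$$

Briefly, such a regimen can move a test but never add one. A single wave of poorly detected infections then looks exactly like a sequence of waves of perfectly detected infections. Testing at random gaps of six or seven days therefore identifies a quantity that testing once per calendar week does not.

## 4. Random Testing with Symptoms and Contact Tracing

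We now drop Assumption 3 and allow individuals to interact. Each day $s$ has three stages.

1. Some Well individuals become Infectious and receive their values $q_i$. Their number is $N(s)$.
2. Each nonremoved individual with $D_i(s)=1$ takes a *random test*.
3. Some individuals who have not tested positive take one further test, for example because of symptoms, contact tracing or a weekly mandate.

Let $V$ be an arbitrary unobserved random element, independent of the test errors. It may contain the contact network, viral loads, testing habits and shared circumstances.

**Assumption 4** (Random tests without behavioral response). The $D_i(s)$ are independent Bernoulli variables with known mean $p\in(0,1)$, independent of $V$ and of the test errors. The choices in stages 1 and 3 are arbitrary functions of $V$ and of the history of infections, stage-3 tests and positive results. They do not otherwise depend on who has had a negative random test.

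Isolation may therefore reduce transmission, false positives may trigger tracing, and stage-3 testing may depend directly on infection status. Symptoms and contacts need not be recorded. A once-per-week program with supplementary random tests is included.

### 4.1. A Contrast Estimator

Fix the target day $t$. For each individual not removed on that day, let $K_i$ be the number of tests taken *after stage 2 of day $t$*, up to and including the first positive one. Set $K_i=0$ if the random test on day $t$ is positive, and $K_i=\infty$ if no test is ever positive.

For a bounded function $a$ on $\{0,1,\ldots,\infty\}$ with $(1-\nu)a(0)=0$, define

$$\hat I_a=\sum_{i:R_i(t)=0}\left\{\frac{D_i(t)}{p}-\nu\,\frac{1-D_i(t)}{1-p}\right\}a(K_i),\tag{1}$$

$$m_a(q)=(1-q)\Big\{a(0)-(\nu-q)\sum_{k\ge1}a(k)q^{k-1}\Big\}.\tag{2}$$

**Theorem 3** (Bias and mean squared error). *Under Assumptions 1, 2 and 4, the mean of $\hat I_a$ given $V$ and the history through stage 1 of day $t$ is $\sum_iI_i(t)m_a(q_i)$. Moreover,*

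$$\mathbb E\big[\{\hat I_a-I_+(t)\}^2\big]\le\max_{0\le q\le\theta}|1-m_a(q)|^2\;\mathbb E[I_+(t)^2]+\frac{\mathbb E\sum_{i:R_i(t)=0}a(K_i)^2}{\min(p,1-p)^2}.\tag{3}$$

Well individuals cancel in expectation, including those infected later. For $\nu=1$, the choice $a(k)=\max(J-k,0)$ implements the counting argument and gives $m_a(q)=1-q^J$.

### 4.2. Minimax Error

Define

$$\mathcal R(\mu)=\inf_{\hat I}\ \sup\ \mathbb E\big[\{\hat I-I_+(t)\}^2\big].$$

The infimum is over all estimators, with unlimited follow-up. The supremum is over all processes satisfying Assumptions 1, 2 and 4 with $\mathbb E[N(s)^2]\le\mu^2$ for every $s$. Thus $\mu$ bounds daily incidence, and $\mu=M$ is no restriction.

For $\nu<1$, consider the complex disc $|q|<\sqrt\nu$ with the segment $[0,\theta]$ deleted. Let $\omega$ be the harmonic function on this domain with boundary values $0$ on the segment and $1$ on the circle. Put

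$$\gamma=\omega(\nu)\in(0,1).$$

**Theorem 4** (Minimax rates).

*(i) If $\nu=1$ and $\mu_0\le\mu\le M$, then*

$$\mathcal R(\mu)\asymp(\log\mu)^2\min(\mu\log\mu,\ M).$$

*Here $\mu_0$ and the implied constants depend only on $p$ and $\theta$.*

*(ii) If $\nu<1$ and $M\ge M_0$, then*

$$\mathcal R(M)\asymp M^{2-\gamma}.$$

*Here $M_0$ and the implied constants depend only on $p,\theta,\nu$ and $t$.*

*The upper bounds are attained by estimators of the form (1) that use $O(\log\mu)$ and $O(\log M)$ later tests per person, respectively. The lower bounds already hold for independent individuals with no stage-3 tests.*

With a known common sensitivity, the Rogan–Gladen correction applied to the random tests has mean squared error $O(M)$, and $O(\mu)$ if $\nu=1$. Theorem 4 shows that neither rate survives.

The polynomial loss is small for a highly specific test. The maximum principle on the annulus $\theta<|q|<\sqrt\nu$ gives

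$$\gamma\ge\frac{\log(\nu/\theta)}{\log(\sqrt\nu/\theta)}.$$

At $\nu=0.992$, the value in the simulations of LYRS, and $\theta=1/2$, this gives $\gamma>0.994$.

### 4.3. Limited Follow-up

Let $T_n$ be the Chebyshev polynomial of the first kind, and put

$$\varepsilon_d=\frac1{T_{d+1}(2\nu/\theta-1)}.$$

**Theorem 5** (Exact cost of limited follow-up). *Fix $d\ge0$ and $t$, under Assumptions 1, 2 and 4.*

*(i) An estimator of the form (1) that uses at most $d$ later tests per person satisfies*

$$\mathbb E\big[\{\hat I_a-I_+(t)\}^2\big]\le\varepsilon_d^2\,\mathbb E[I_+(t)^2]+C(p,\theta,\nu,d)\,M.$$

*(ii) There are two laws for independent individuals, each with $\mathbb P[I(t)=1]>0$, such that every estimator based on the records up to each person's $d$th later test satisfies*

$$\liminf_{M\to\infty}\ \max\ \frac{\mathbb E[\{\hat I-I_+(t)\}^2]}{\mathbb E[I_+(t)^2]}\ge\varepsilon_d^2,$$

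*where the maximum is over the two laws.*

**Table 1.** Best limiting relative error for $\nu=1$ and sensitivities in $[1/2,1]$.

| Later tests $d$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\varepsilon_d$ | $1/3$ | $1/17$ | $1/99$ | $1/577$ |

For example, take $a(0)=48/17$, $a(1)=32/17$ and $a=0$ otherwise. Then $m_a(q)=16(1-q)(1+2q)/17$, which is within $1/17$ of one on $[0,1/2]$.

The factor $1-\theta/\nu$ in Theorem 2 equals $(1-\varepsilon_0)/(1+\varepsilon_0)$. In the worst case, unlimited follow-up under once-per-period testing is therefore no better than no follow-up under random testing. The lower bounds in Theorems 4(ii) and 5(ii) also hold for every regimen satisfying Assumption 3, because their proofs do not use the law of the schedule.

## 5. Discussion

Under the stated assumptions, a known common sensitivity can be replaced by a lower bound on sensitivity. The costs are a delay, a quantified loss of precision, and a regimen in which the number of tests can vary.

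The assumption that sensitivity is constant within an infection cannot simply be dropped. Consider someone who becomes infectious on day $t$, with false-negative probability $\theta$ on that day and $0$ afterwards. Under any schedule of at most one test a day, her record has the same law as that of a perfectly detectable infection that starts on day $t+1$ with probability $\theta/\nu$ and on day $t$ otherwise.

Several questions remain open. The constants in Theorem 4 are not sharp, and we have not run simulations or reanalyzed the Ohio State data. For an unknown schedule we prove identification but no rate. The lower bounds of Section 4 use sensitivity distributions that change with the date of infection, so better rates may be possible if that distribution is stable.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line and depend only on the parameters named in the result being proved.

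### A.1. Proofs for Section 3

*Proof of Theorem 1.* Condition on $(X,q)$. Let $n=|z|$, let $m$ be the number of days of $z$ before $X$, and put $\xi=q/\nu$. Then $\nu^{-j}A_j(z)=\xi^{\max(j-m,0)}$, with $0^0=1$, so

$$\Phi(z)=m+\sum_{k=0}^{n-m-1}\xi^k.$$

If $s<X$, adding $s$ raises both $m$ and $n$ by one, and $\Phi$ rises by $1$. If $s\ge X$, it raises only $n$, and $\Phi$ rises by $\xi^{n-m}$, where $n-m\ge d$. Average over $(X,q)$. ∎

*Proof of Corollary 1.* Let $z$ be feasible. Since $Z$ is independent of $(X,q)$, the ratio $A_j(z)/A_{j-1}(z)$ is the observable probability that the $j$th result is negative, given the first $j$ test dates and $j-1$ negative results. If $A_{j-1}(z)=0$, all later terms vanish. Hence every $A_j(z)$, and so $\Phi(z)$, is identified.

Take $z=\{g+1,2g+1,\ldots,dg+1\}$. Both $z$ and $z\cup\{1\}$ are feasible, so Theorem 1 with $d\to\infty$ identifies $\mathbb P[X>1]$.

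For $s\ge1$, let $z$ consist of the positive numbers among $s-g,s-2g,\ldots$, together with $s+g+1,s+2g+1,\ldots,s+dg+1$. Both $z\cup\{s\}$ and $z\cup\{s+1\}$ are feasible. By Theorem 1, the difference of their $\Phi$ values tends to $\mathbb P[X>s]-\mathbb P[X>s+1]$. Thus $\mathbb P[X>t]$ is identified for every $t$.

Next,

$$\mathbb P[W(t)=1]=\mathbb P[X>t]\;\mathbb E\big[\nu^{|Z\cap[1,t-1]|}\big].$$

If $\mathbb P[X>t]=0$, this is zero. Otherwise every $A_{|z|}(z)$ with $z\subseteq[1,t-1]$ is positive. The observable probability that the tests before day $t$ fall exactly on $z$ and are all negative is $\mathbb P[Z\cap[1,t-1]=z]\,A_{|z|}(z)$. This identifies the law of $Z\cap[1,t-1]$, and hence $\mathbb P[W(t)=1]$. Since $R(t)$ is observed, $\mathbb P[I(t)=1]$ is identified. ∎

*Proof of Theorem 2.* Let the periods start on days $1=e_1<e_2<\cdots$, with $e_w\le t<e_{w+1}$. Fix $f\in(0,1)$ and put $\xi=\theta/\nu$.

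Under the first law, $(X,q)=(e_w,\theta)$ with probability $f$. Under the second, $(X,q)=(e_{w+k},0)$ with probability $f(1-\xi)\xi^k$ for each $k\ge0$. Otherwise $X=\infty$.

Condition on the schedule. Under both laws, the first $j<w$ results are negative with probability $\nu^j$, and the first $w-1+k$ are negative with probability $\nu^{w-1+k}(1-f+f\xi^k)$. The records therefore have the same law.

Let $\beta$ be the probability that the test in period $w$ is scheduled before day $t$. The two values of $\mathbb P[I(t)=1]$ are

$$\nu^{w-1}f(1-\beta+\beta\theta)\qquad\text{and}\qquad\nu^{w-1}f(1-\xi)(1-\beta).\qquad∎$$

### A.2. Proof of Theorem 3

Write $D_i=D_i(t)$, and let $U_i$ be the $i$th summand of (1). Let $\mathcal F$ be generated by $V$ and the history through stage 1 of day $t$.

*Infectious individuals.* Without changing the law of the process, read the successive results of each individual with $I_i(t)=1$, from stage 2 of day $t$ onward, from a private independent sequence. Let $G_i$ be the position of its first positive entry, so that

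$$\mathbb P[G_i=k\mid\mathcal F]=(1-q_i)q_i^{k-1}.$$

Random tests continue until removal, so $K_i=G_i-D_i$ almost surely, however the later tests are timed. Given $\mathcal F$, all the $D_i$ and $G_i$ are independent. The corresponding $U_i$ are therefore independent, with means

$$\sum_{k\ge1}(1-q_i)q_i^{k-1}\{a(k-1)-\nu a(k)\}=m_a(q_i).$$

*Well individuals.* Let $B$ be the set of Well individuals who test positive at stage 2 of day $t$. Let $\mathcal G$ be generated by $\mathcal F$, by $B$, and by all selection variables and test errors except those of Well individuals at that stage. By Assumption 4, $\mathcal G$ determines everything after that stage, and in particular every $K_i$. It also determines $U_i$ for Infectious $i$.

If $i\in B$, then $\nu<1$ and $U_i=a(0)/p=0$. For the other Well individuals, the $D_i$ are independent given $\mathcal G$, with

$$\mathbb P[D_i=1\mid\mathcal G]=\frac{p\nu}{p\nu+1-p}.$$

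Their $U_i$ are thus conditionally independent with mean zero. This proves the formula for the mean. It also gives

$$\mathbb E\big[\{\hat I_a-I_+(t)\}^2\big]\le\mathbb E\Big[\Big(\sum_iI_i(t)\{m_a(q_i)-1\}\Big)^2\Big]+\mathbb E\sum_iU_i^2.$$

Finally, $|U_i|\le|a(K_i)|/\min(p,1-p)$. ∎

### A.3. Upper Bound in Theorem 4(i)

Put $\kappa=1-p(1-\theta)<1$. Someone infected on day $s\le t$ is still present on day $t$ with conditional probability at most $\kappa^{t-s}$. If $N'(s)\le N(s)$ is the number still present, then

$$\mathbb E[N'(s)^2]\le\mathbb E[N(s)N'(s)]\le\mu^2\kappa^{t-s}.$$

Minkowski's inequality gives $\mathbb E[I_+(t)^2]\le C\mu^2$.

Take $a(k)=\max(J-k,0)$ with $J=\lceil\log\mu/\{2\log(1/\theta)\}\rceil$. Since $m_a(q)=1-q^J$, the first term of (3) is at most $C\mu$. The second is at most $CJ^2\,\mathbb E\,\#\{i:K_i<J\}$.

This count is at most $M$. For a second bound, note that an individual with $X_i=t+x$, $x\ge1$, is counted only if she has fewer than $J$ random tests on days $t+1,\ldots,t+x-1$. Because $\nu=1$, her random tests before infection are all negative, and by Assumption 4 they affect nothing. The event $\{X_i=s\}$ is therefore independent of $(D_i(u))_{u<s}$. Hence

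$$\mathbb E\,\#\{i:K_i<J\}\le\mathbb E[I_+(t)]+\mu\sum_{x\ge1}\mathbb P[\mathrm{Bin}(x-1,p)<J]\le C\mu+\mu J/p.$$

The mean squared error is thus at most $CJ^2\min(\mu J,M)$. ∎

### A.4. Two Epidemics That Are Hard to Distinguish

Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition of a finitely supported signed measure on $[0,\theta]$, and write $\|\sigma\|$ for its total variation. Define

$$b_1(\sigma)=\int(\nu-q)\,d\sigma,\qquad b_k(\sigma)=-\int(\nu-q)(1-q)q^{k-2}\,d\sigma\quad(k\ge2).$$

Suppose $\|\sigma\|\le1$, $0<\lambda\le1/4$ and $0\le h\le\lambda$. Define two laws $\mathbb P_\pm$ for independent individuals, with no stage-3 tests, by

$$(X,q)\ \sim\ \lambda\,\delta_t\otimes\sigma_\pm+\lambda\,\delta_{t+1}\otimes\sigma_\mp+\sum_{x\ge0}\frac h2(1-h)^x\,\delta_{t+x}\otimes\delta_0,$$

where $\delta$ denotes a point mass. The remaining mass, at least $1/4$, is placed at $X=\infty$.

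Let $Z$ be the set of days selected for testing, let $n_0=|Z\cap[1,t-1]|$, and let $L$ be the index of the first positive test. An individual's record is a function of $(Z,L)$. Write $H^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$ for the two laws of this pair.

**Lemma 1.** *(a) Given $Z$, the two laws of $L$ agree if $t\notin Z$. If $t\in Z$, they differ only at the points $n_0+k$ with $1\le k<\infty$, where*

$$\mathbb P_+[L=n_0+k\mid Z]-\mathbb P_-[L=n_0+k\mid Z]=\lambda\nu^{n_0}b_k(\sigma).$$

*(b) If $MH^2\le1/4$, then under one of the two laws every estimator has mean squared error at least*

$$\frac1{16}\big\{M\lambda\nu^{t-1}\sigma([0,\theta])\big\}^2-2M\lambda.$$

*Proof.* (a) The difference of the laws is $\lambda$ times the $\sigma$-integral of the difference between the cases $X=t$ and $X=t+1$. These cases give the same results if $t\notin Z$. If $t\in Z$, both reach day $t$ with probability $\nu^{n_0}$. From there, the first positive result is at the $k$th test with probability $(1-q)q^{k-1}$ when $X=t$. When $X=t+1$, that probability is $1-\nu$ for $k=1$ and $\nu(1-q)q^{k-2}$ for $k\ge2$. Subtracting gives the claim.

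(b) Under $\mathbb P_\pm$, the target $I_+(t)$ is binomial with mean

$$\iota_\pm=M\,\mathbb E[\nu^{n_0}]\,(\lambda\|\sigma_\pm\|+h/2)\tag{4}$$

and variance at most $2M\lambda$. The total variation distance between the laws of the $M$ records is at most $\sqrt{MH^2}\le1/2$. We use Le Cam's two-point argument: integrating $(\hat I-\iota_+)^2+(\hat I-\iota_-)^2\ge(\iota_+-\iota_-)^2/2$ against the minimum of the two laws gives

$$\max_\pm\mathbb E_\pm[(\hat I-\iota_\pm)^2]\ge(\iota_+-\iota_-)^2/8.$$

Now use $\{\hat I-I_+(t)\}^2\ge\frac12(\hat I-\iota_\pm)^2-\{I_+(t)-\iota_\pm\}^2$ and $n_0\le t-1$. ∎

Below, $H^2$ is bounded using part (a) and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max(x,y)$.

### A.5. Lower Bound in Theorem 4(i)

**Lemma 2.** *Let $\nu=1$. For every integer $J\ge2$, there is a finitely supported signed measure $\sigma_J$ on $[0,\theta]$ with total mass $1$ such that*

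$$\|\sigma_J\|\le e^{4J},\qquad\sum_kb_k(\sigma_J)^2\le200\,(\theta J)^{-3}.$$

*Proof.* Put $y_j=\theta(J+j)/(2J)\in[\theta/2,\theta]$ for $1\le j\le J$, and define

$$P_0=1,\qquad P_n(x)=\prod_{j\le n}\frac{1-y_j}{1-y_jx}.$$

For $1\le n\le J$, partial fractions give

$$P_n(x)=\sum_{j\le n}c_{nj}\frac{1-y_j}{1-y_jx},\qquad c_{nj}=\prod_{l\le n,\ l\ne j}\frac{(1-y_l)y_j}{y_j-y_l}.$$

Setting $x=1$ shows that $\sum_jc_{nj}=1$. Also

$$\sum_j|c_{nj}|\le\sum_j\frac{(2J)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(4J)^{n-1}}{(n-1)!}\le e^{4J}.$$

Let $v_n=\min(n,J-n)$, $w_n=v_ny_n/(1-y_n)$ and $w=\sum_{n=1}^Jw_n$. Then $w\ge(\theta/2)\lfloor J^2/4\rfloor\ge\theta J^2/10$. The measure

$$\sigma_J=\frac1w\sum_{n=1}^Jw_n\sum_{j\le n}c_{nj}\,\delta_{y_j}$$

has mass $1$ and total variation at most $e^{4J}$.

For $\nu=1$, the definition of $b_k$ gives

$$\sum_kb_kx^{k-1}=(1-x)\int\frac{1-q}{1-qx}\,d\sigma_J.$$

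Since $(1-x)w_nP_n=v_n(P_{n-1}-P_n)$ and $v_0=v_J=0$, summation by parts yields

$$w\sum_kb_kx^{k-1}=\sum_{n=0}^{J-1}(v_{n+1}-v_n)P_n(x).$$

Now $P_n$ is the generating function of the position $S_n$ of a nondecreasing walk with independent geometric steps. Each step is positive with probability at least $\theta/2$, so the expected number of visits to any point is at most $2/\theta$. As $|v_{n+1}-v_n|\le1$,

$$w|b_k|\le\sum_{n<J}\mathbb P[S_n=k-1]\le2/\theta,\qquad w\sum_k|b_k|\le J.$$

Hence $\sum_kb_k^2\le2J/(\theta w^2)\le200(\theta J)^{-3}$. ∎

To prove the lower bound, take

$$J=\lfloor(\log\mu)/10\rfloor,\qquad\lambda=\frac\mu{4M},\qquad h=\min(\lambda,1/J),\qquad\sigma=\alpha\sigma_J,$$

with $\alpha>0$ chosen below. Each $N(s)$ is binomial with mean at most $\mu/2$, so $\mathbb E[N(s)^2]\le\mu^2$. For large $\mu$, we have $h\le p/2$ and $e^{2h/p}\le1/\theta$.

Suppose $t\in Z$, and let $t+x_k$ be the date of the $k$th test from day $t$ onward. The component with $q=0$ gives

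$$\mathbb P_\pm[L=n_0+k\mid Z]\ge\frac h2(1-h)^{x_k}.$$

Since $x_k$ is a sum of $k-1$ independent geometric gaps, $\mathbb E[(1-h)^{-x_k}]=\{p/(p-h)\}^{k-1}\le e^{2hk/p}$. Lemma 1(a) therefore gives

$$H^2\le\frac{2\lambda^2\alpha^2}h\sum_kb_k(\sigma_J)^2e^{2hk/p}.$$

Split the sum at $k_0=9J/\log(1/\theta)$. For $k\le k_0$, the exponential factor is bounded because $hJ\le1$, so these terms total at most $CJ^{-3}$ by Lemma 2. For $k>k_0$, use $|b_k(\sigma_J)|\le e^{4J}\theta^{k-2}$. These terms total at most $e^{8J}\sum_{k>k_0}\theta^{k-4}\le Ce^{-J}$. Thus

$$H^2\le C_1\lambda^2\alpha^2/(hJ^3)$$

for a constant $C_1=C_1(p,\theta)$.

Choose $\alpha^2=hJ^3/(4C_1M\lambda^2)$, so that $MH^2\le1/4$. For large $\mu$,

$$\alpha^2\le J^3/(C_1\mu)\le\mu^{-4/5}\le e^{-8J},$$

so $\|\sigma\|\le1$ as required. Lemma 1(b) gives

$$\mathcal R(\mu)\ge\frac{MhJ^3}{64C_1}-\frac\mu2=\frac{J^2\min(\mu J/4,M)}{64C_1}-\frac\mu2.$$

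The last term is negligible for large $\mu$, uniformly in $M\ge\mu$. ∎

### A.6. Proof of Theorem 5

The following two constructions are also used in A.7.

*Weights.* Let $r$ be analytic on a disc centered at $0$ that contains $\nu$, with real Taylor coefficients and $r(\nu)=1$. Set $a(0)=0$ and define $a(k)$ by

$$\sum_{k\ge1}a(k)q^{k-1}=\frac{r(q)-1}{(1-q)(\nu-q)}.\tag{5}$$

Then (2) gives $m_a=1-r$ on $[0,\theta]$.

*Signed measure.* Let $u$ be continuous and strictly increasing on $[0,\nu]$, with $u(0)=-1$ and $u(\theta)=1$. Put $u_*=u(\nu)>1$. Let $1=\zeta_0>\cdots>\zeta_n=-1$ be the extreme points of $T_n$ on $[-1,1]$, and let $\ell_j$ be their Lagrange basis polynomials. Define

$$\sigma=\frac1{T_n(u_*)}\sum_{j=0}^n\ell_j(u_*)\,\delta_{u^{-1}(\zeta_j)}.\tag{6}$$

The sign of $\ell_j(u_*)$ is $(-1)^j=T_n(\zeta_j)$. Interpolating $T_n$ and the constant $1$ therefore gives

$$\|\sigma\|=1,\qquad\sigma([0,\theta])=1/T_n(u_*).$$

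For Theorem 5, take $u(q)=2q/\theta-1$ and $n=d+1$.

(i) Let $r=T_n(u)/T_n(u_*)$, so that $|r|\le\varepsilon_d$ on $[0,\theta]$. The quotient $(r-1)/(\nu-q)$ is a polynomial of degree $d$, and the $a(k)$ in (5) are the partial sums of its coefficients. They are constant for $k\ge d+1$, and we give $a(\infty)$ the same value. Thus $a(K_i)$ is known after $d$ later tests, and (3) gives the bound.

(ii) Use (6) in A.4 with $h=0$ and $\lambda=1/4$. The integrand defining $b_k$ is a polynomial of degree $k$ that vanishes at $\nu$. Interpolation is exact up to degree $d+1$, so $b_k=0$ for $k\le d+1$. By Lemma 1(a), the available records have the same law under $\mathbb P_+$ and $\mathbb P_-$.

Since $\|\sigma_\pm\|=(1\pm\varepsilon_d)/2$, equation (4) gives $\iota_+-\iota_-=\varepsilon_d(\iota_++\iota_-)$. The triangle inequality in $L^2$ then gives $\|\hat I-\iota_\pm\|_2\ge\varepsilon_d\,\iota_\pm$ for at least one sign. Finally, $\iota_\pm\asymp M$ while $\|I_+(t)-\iota_\pm\|_2=O(\sqrt M)$. ∎

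### A.7. Proof of Theorem 4(ii)

*A conformal map.* Let $\mathbb D=\{|q|<\sqrt\nu\}$. For $\rho>1$, let $E_\rho$ be the interior of the ellipse $\{(w+w^{-1})/2:|w|=\rho\}$, whose foci are $\pm1$. Consider the Riemann map from $E_\rho$ onto $\mathbb D$ that sends $-1$ to $0$ with positive derivative. By symmetry, it is real and increasing on the real axis.

The hyperbolic distance between the foci is continuous in $\rho$. It tends to $\infty$ as $\rho\downarrow1$ and to $0$ as $\rho\to\infty$. We can therefore fix $\rho$ so that the map sends $1$ to $\theta$. Let $u$ be its inverse. Both maps extend analytically across the boundaries, which are analytic curves.

Write $u(q)=(w+w^{-1})/2$ with $|w|\ge1$. Then $\log|w|/\log\rho$ is harmonic on $\mathbb D\setminus[0,\theta]$ and has the boundary values of $\omega$, so it equals $\omega$. Thus $u_*=u(\nu)$ corresponds to $w=\rho^\gamma$. Since $T_n\{(w+w^{-1})/2\}=(w^n+w^{-n})/2$,

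$$\tfrac12\rho^{\gamma n}\le T_n(u_*)\le\rho^{\gamma n},\qquad|T_n(u)|\le\rho^n\ \text{ on }\overline{\mathbb D}.\tag{7}$$

*Upper bound.* Let $r=T_n(u)/T_n(u_*)$. By (7), $|r|\le2\rho^{-\gamma n}$ on $[0,\theta]$. The right side of (5) is analytic on $\overline{\mathbb D}$ and bounded by $C\rho^{(1-\gamma)n}$ on its boundary. Parseval's identity gives

$$\sum_{k\ge1}a(k)^2\nu^{k-1}\le C\rho^{2(1-\gamma)n}.\tag{8}$$

Let $J$ be the least integer with $(\sqrt\nu/\theta)^J\ge\rho^n$, and replace $a(k)$ by zero for $k>J$, including $k=\infty$. By (8), this changes $m_a$ on $[0,\theta]$ by at most

$$C\rho^{(1-\gamma)n}(\theta/\sqrt\nu)^J\le C\rho^{-\gamma n}.$$

Every test is negative with conditional probability at most $\nu$, so $\mathbb P[K_i=k]\le\nu^{k-1}$ for $k\ge1$. By (3) and (8), the mean squared error is at most

$$C\rho^{-2\gamma n}\,(M^2+M\rho^{2n}).$$

Taking $n=\lceil\log M/(2\log\rho)\rceil$ gives $CM^{2-\gamma}$, with $J=O(\log M)$.

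*Lower bound.* Use (6) with this $u$. Let $f$ be a polynomial with $f(\nu)=0$, and put $F=f\circ u^{-1}$. The nodes $\zeta_j$ are the zeros of $Q=T_{n+1}-T_{n-1}$. Since $F$ is analytic on $\overline{E_\rho}$, Hermite's interpolation formula (Trefethen, 2013, Theorem 11.1) gives

$$F(u_*)-\sum_j\ell_j(u_*)F(\zeta_j)=\frac1{2\pi i}\oint_{\partial E_\rho}\frac{Q(u_*)}{Q(\zeta)}\,\frac{F(\zeta)}{\zeta-u_*}\,d\zeta.$$

At $\zeta=(w+w^{-1})/2$, we have $Q(\zeta)=\frac12(w^n-w^{-n})(w-w^{-1})$. Hence $|Q|\ge c\rho^n$ on $\partial E_\rho$ and $|Q(u_*)|\le C\rho^{\gamma n}$. Using $F(u_*)=0$, the bounds (7), and the boundedness of $u'$, we obtain

$$\Big|\int f\,d\sigma\Big|\le C\rho^{-n}\oint_{\partial\mathbb D}|f(q)|\,|dq|.$$

Apply this to $f=\nu-q$, and to

$$f=(\nu-q)(1-q)\sum_{k\ge2}\beta_k(q/\sqrt\nu)^{k-2},$$

where $(\beta_k)$ is any finitely supported unit vector. The contour integrals are uniformly bounded, by the Cauchy–Schwarz inequality and Parseval's identity. Taking the supremum over $(\beta_k)$ gives

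$$\sum_kb_k(\sigma)^2\nu^{-k}\le C\rho^{-2n}.$$

Take $h=0$ and $\lambda=1/4$ in A.4. The individuals who are never infected give

$$\mathbb P_\pm[L=n_0+k\mid Z]\ge\tfrac14(1-\nu)\nu^{n_0+k-1}.$$

Lemma 1(a) then yields $H^2\le C_2\rho^{-2n}$ for a constant $C_2$. Let $n$ be the least positive integer with $\rho^{2n}\ge4C_2M$. By (7), $\sigma([0,\theta])\ge\rho^{-\gamma n}\ge cM^{-\gamma/2}$. Lemma 1(b) gives

$$\mathcal R(M)\ge cM^{2-\gamma}-M/2,$$

which proves the claim for large $M$ because $\gamma<1$. ∎
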